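# SHARP DISCRETIZATION OF CONJUGATE DUALITY UNDER RESOURCE CONSTRAINTS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many dual vectors are needed, in the worst case, to satisfy the Thach–Thang dual equation within $\varepsilon$ at all weakly Pareto efficient points of a vector-maximization problem. The problem has $k\ge2$ increasing continuous concave homogeneous criteria on disjoint blocks of variables and $m\ge2$ linear resource constraints. For $0<\varepsilon<1/2$ and $d=\min\{k,m\}-1$, the number is
$$\left(\frac{\Theta(1)}{\varepsilon}\,\min\Big\{\frac kd,\frac1\varepsilon\Big\}\right)^{d/2},$$
with absolute constants. As an application, we obtain upper and lower bounds of the same form on the number of convex subproblems needed to maximize a black-box concave function over the weakly efficient set with efficiency tolerance $\varepsilon$.

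*2020 Mathematics Subject Classification:* 90C29, 90C60, 49N15, 52A27.

*Keywords:* Conjugate duality, weakly efficient set, monotonic optimization, oracle lower bound, mixed volume.

## 1. Introduction

Thach [11] studied Leontief production problems by means of the conjugate
$$f^*(p)=\frac1{\sup\{f(x):\ p^Tx\le1,\ x\ge0\}},\qquad p\in R^n_+ .$$
Thach and Thang [12] carried this duality over to vector maximization with polyhedral criteria $f_1,\dots,f_k$, where weak efficiency is described by the dual equation
$$\sum_{i=1}^kf_i(x^i)f_i^*(p^i)=1 .$$
In [13] they treated resource allocation problems and pointed out that the number of resources is often small. Thang and Truong [14] extended the dual equation to concave homogeneous criteria. They also converted the maximization of a concave function over the weakly efficient set into a monotonic problem in $p$, in which each trial vector $p$ costs one convex subproblem. The value of this reduction depends on how many vectors must be tried, and that number is not estimated in [14].

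Suppose that there are $m$ resource constraints and that an error $\varepsilon$ is allowed in the dual equation. A sufficient list of dual vectors is then an approximate convex Pareto set of the dual problem (cf. [5], [7]). Two upper bounds follow from existing methods. Polytope approximation in the space of criteria, which goes back to Dudley [6] and was sharpened by Naszódi, Nazarov and Ryabogin [9], gives $(C/\varepsilon)^{(k-1)/2}$ vectors. Rounding the resource prices, a device used for separable convex programs in [4], gives $(C/\varepsilon)^{m-1}$ vectors. The second bound relies only on monotonicity and homogeneity.

We find the worst-case number for all $k,m\ge2$ and $0<\varepsilon<1/2$, up to an absolute constant in the base:

| Number of criteria | Number of dual vectors |
|---|---|
| $k\le m$ | $(\Theta(1)/\varepsilon)^{(k-1)/2}$ |
| $m\le k\le m/\varepsilon$ | $\big(\Theta(1)\,k/(m\varepsilon)\big)^{(m-1)/2}$ |
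| $k\ge m/\varepsilon$ | $(\Theta(1)/\varepsilon)^{m-1}$ |

Thus, for fixed $k\ge m$, concavity halves the exponent that monotonicity gives. The gain shrinks as criteria are added and disappears when $k$ reaches $m/\varepsilon$. The worst cases are polyhedral, so in this sense the passage from [12] to the general criteria of [14] costs nothing.

The lower bound is not tied to the monotonic reformulation. It holds for every adaptive randomized method that learns the objective only by maximizing it over convex sets of its choice.

The upper bounds in the first and last rows are the two recalled above. To our knowledge, the middle row, the optimality of rounding from $k=m/\varepsilon$ on, and the lower bound for general methods in these two ranges are new. The main work is the upper bound in the middle row. There one net must serve $k$ functions that need not be Lipschitz, and we obtain it from a volume inequality for the convex hull of many convex bodies.

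Section 2 estimates the number of dual vectors. Section 3 applies the estimates to optimization over the weakly efficient set.

## 2. Discretization of Conjugate Duality

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\mathbf 1$ for a vector of ones, $\Delta_m=\{\lambda\in R^m_+:\mathbf 1^T\lambda=1\}$, $t_+=\max\{t,0\}$, $|K|$ for volume and $\#\Lambda$ for cardinality.

**2.1. The Dual Equation with a Tolerance.** Let $x=(x^1,\dots,x^k)\in R^n_+$ with $x^i\in R^{n_i}_+$. Each $f_i:R^{n_i}_+\to R_+$ is increasing (that is, nondecreasing in each variable), continuous, concave, homogeneous of degree one and not identically zero. Let $A$ be a nonnegative $m\times n$ matrix without zero columns. We study the problem
$$f_i(x^i)\to\max,\quad i=1,\dots,k,\qquad \text{s.t. } x\in X=\{x\ge0:\ Ax\le\mathbf 1\}.\tag{2.1}$$
By linear programming duality, the dual feasible set of [14] is
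$$P=\{p\ge0:\ p^Tx\le1\ \ \forall x\in X\}=\{p\ge0:\ p\le A^T\lambda\text{ for some }\lambda\in\Delta_m\}.$$
Homogeneity gives $f_i^*(p^i)=\inf\{u^Tp^i:u\ge0,\ f_i(u)\ge1\}$. Hence $f_i^*$ is finite, increasing, concave, homogeneous and upper semicontinuous, and it is positive at positive vectors. Also,
$$\Phi(x,p):=\sum_{i=1}^kf_i(x^i)f_i^*(p^i)\le p^Tx,\qquad x,p\ge0.\tag{2.2}$$

For $0\le\varepsilon<1$, call $x\in X$ *$\varepsilon$-efficient* if no $y\in X$ satisfies $(1-\varepsilon)f_i(y^i)>f_i(x^i)$ for all $i$. The $0$-efficient points form the weakly Pareto efficient set $X_{WE}$. The first lemma is the duality theorem of [14], with a tolerance and without the assumption $x>0$.

**Lemma 2.1.** *A point $x\in X$ is $\varepsilon$-efficient if and only if $\Phi(x,p)\ge1-\varepsilon$ for some $p\in P$. One may take $p=A^T\lambda$ with $\lambda\in\Delta_m$.*

*Proof.* Let $\Omega=\{y\ge0:(1-\varepsilon)f_i(y^i)>f_i(x^i)\ \forall i\}$. If $p\in P$ and $\Phi(x,p)\ge1-\varepsilon$, then $\Phi(y,p)>1$ on $\Omega$. So $\Omega\cap X=\emptyset$ by (2.2).

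Conversely, if the nonempty convex set $\Omega$ misses $X$, some $p\ne0$ satisfies $\max_Xp^Ty\le\inf_\Omega p^Ty$. Since $\Omega+R^n_+\subseteq\Omega$, we have $p\ge0$. Since $X$ contains a positive vector, we can scale $p$ so that the maximum is $1$. Then $p\in P$ and
$$1\le\inf_\Omega p^Ty=\Phi(x,p)/(1-\varepsilon).$$
The last assertion holds because $\Phi$ is increasing in $p$. □

Call a finite set $\Pi\subset P$ an *$\varepsilon$-price list* if for every $x\in X_{WE}$ there is $p\in\Pi$ with $\Phi(x,p)\ge1-\varepsilon$. Let $N(k,m,\varepsilon)$ be the least $N$ such that every problem (2.1) with at most $k$ criteria and at most $m$ resource constraints has an $\varepsilon$-price list of size at most $N$. The number of variables is unrestricted. Put
$$d=\min\{k,m\}-1,\qquad\kappa=\min\{k/d,\ 1/\varepsilon\},\qquad\Gamma=\kappa/\varepsilon.\tag{2.3}$$

**Theorem 2.2.** *For all $k,m\ge2$ and $0<\varepsilon<1/2$,*
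$$(c\,\Gamma)^{d/2}\le N(k,m,\varepsilon)\le(C\,\Gamma)^{d/2}.$$

The proof occupies the rest of this section. In Subsections 2.2 and 2.3, $k$ and $d$ are arbitrary positive integers.

**2.2. A Volume Inequality.** Let $\mathcal A$ be the set of $\alpha\in Z^k_+$ with $\sum\alpha_i=d$, so that $\#\mathcal A=\binom{k+d-1}{d}$. We use four classical facts in $R^d$ (see [1]).

* **(F1)** (Blaschke–Santaló; Bourgain–Milman [3].) An origin-symmetric convex body $K$ and its polar satisfy $c^d/d!\le|K||K^\circ|\le C^d/d!$.
* **(F2)** (Rogers–Shephard.) A compact convex set $D$ satisfies $|D-D|\le4^d|D|$.
* **(F3)** (Borell.) There is an absolute constant $C_0$ such that $Eh^4\le C_0(Eh)^4$ for every norm $h$ and every log-concave probability measure.
* **(F4)** (Minkowski.) For convex bodies $K_1,\dots,K_k$ there are numbers $V_\alpha\ge0$, the mixed volumes, such that $|\sum\beta_iK_i|=d!\sum_{\alpha\in\mathcal A}V_\alpha\beta^\alpha/\alpha!$ for all $\beta\ge0$.

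For segments, the next inequality follows from Vaaler's cube slicing theorem [15], the Cauchy–Binet formula and (F1). We need it for general bodies.

**Proposition 2.3.** *Let $K_1,\dots,K_k$ be origin-symmetric convex bodies in $R^d$. Put $K=\operatorname{conv}\bigcup_iK_i$ and $K_\alpha=\sum_i(\alpha_i/d)K_i$. Then*
$$|K|^2\le C^d\sum_{\alpha\in\mathcal A}|K_\alpha|^2 .$$

*Proof.* Let $h_i$ be the support function of $K_i$. For $\beta\in R^k_+\setminus\{0\}$ put $K(\beta)=\sum\beta_iK_i$ and
$$Z(\beta)=\int_{R^d}e^{-\sum\beta_ih_i(u)}\,du=d!\,|K(\beta)^\circ| .$$
The function $Z$ is positive, continuous and homogeneous of degree $-d$. Therefore $\log Z(\beta)+\sum_i\sqrt{1+\beta_i^2}$ has a minimizer $\beta$, which we fix.

Let $E$ denote expectation for the log-concave density $e^{-\sum\beta_ih_i}/Z(\beta)$, and let $a_i=Eh_i>0$. The partial derivative of $\log Z$ in $\beta_i$ is $-a_i$. Hence no $\beta_i$ vanishes, and $a_i=\beta_i/\sqrt{1+\beta_i^2}$. Euler's identity gives $\sum\beta_ia_i=d$. Consequently,
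$$a_i\le1,\qquad\sum_ia_i^2\le d,\qquad\sum_i\min\{\beta_i,\beta_i^2\}\le\sqrt2\,d.\tag{2.4}$$

Put $b_i=a_i^{-2}$ and $\mathcal N=\{\nu\in Z^k_+:\sum\nu_ib_i\le d\}$. By (2.4),
$$\#\mathcal N\le e^d\prod_i(1-e^{-b_i})^{-1}\le e^d\prod_i(1+1/b_i)\le e^{2d}.$$
For $\nu\in\mathcal N$ let $F_\nu=\sum_ib_i(\nu_ih_i+h_i^4)$. By (F3) and (2.4), $EF_\nu\le(1+C_0)d$. With $C_1=2+2C_0$, the symmetric convex body $M_\nu=\{F_\nu\le C_1d\}$ therefore has probability at least $1/2$. The density is at most $1/Z(\beta)$, so $|M_\nu|\ge Z(\beta)/2$. Using (F1) twice, we get $|M_\nu^\circ|\le C^d|K(\beta)|/d!$.

Let $\xi\in K$. Then $\xi\in\sum s_iK_i$ for some $s\in\Delta_k$. Put $\nu_i=\lfloor ds_i/b_i\rfloor$. Then $\nu\in\mathcal N$ and $s_i=\nu_ib_i/d+r_i$ with $0\le r_i\le\min\{s_i,b_i/d\}$. For $u\in M_\nu$,
$$\xi^Tu\le\frac1d\sum_i\nu_ib_ih_i(u)+\sum_ir_i\big(1+h_i(u)^4\big)\le1+\frac{F_\nu(u)}d\le1+C_1 .$$
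So the sets $(1+C_1)M_\nu^\circ$ cover $K$, and
$$|K|\le C^d|K(\beta)|/d!.\tag{2.5}$$

For $t\ge0$ we have $\sum_{j\ge0}t^{2j}/(j!)^2\le\min\{e^{t^2},e^{2t}\}$. By (F4), the Cauchy–Schwarz inequality and (2.4),
$$\Big(\frac{|K(\beta)|}{d!}\Big)^2\le\sum_\alpha V_\alpha^2\cdot\prod_i\sum_{j\ge0}\frac{\beta_i^{2j}}{(j!)^2}\le e^{3d}\sum_\alpha V_\alpha^2 .$$
Finally, keeping one term of (F4) at the point $\alpha/d$ gives $|K_\alpha|\ge(d!/d^d)V_\alpha\ge e^{-d}V_\alpha$. Together with (2.5), this proves the claim. □

**2.3. One Net for Many Concave Functions.** Fix $\delta>0$. For a concave function $\psi:R^d_+\to R$ and a point $z>0$, let
$$D_\psi(z)=\{\xi:\ \psi(w)\le\psi(z)+\xi^T(w-z)+\delta\ \ \forall w\ge0\}.$$
This $\delta$-superdifferential is nonempty, compact and convex. As a map of $z>0$ it is locally bounded with closed graph, so the functions integrated below are measurable. Put
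$$N_{\psi,z}(u)=\delta^{-1}\max\{(\xi-\xi')^Tu:\ \xi,\xi'\in D_\psi(z)\}.$$
The sets $\{N_{\psi,z}\le1\}$ play the role of Macbeath regions. The idea of counting such regions by balancing primal against polar volume comes from polytope approximation ([2], [9]).

**Lemma 2.4.** *(a) $N_{\psi,z}(u)\ge|u_j|/z_j$ for all $j$. In particular, $N_{\psi,z}$ is a norm.*

*(b) If $N_{\psi,z}(u)\le1/2$, then $N_{\psi,z+u}\le2N_{\psi,z}$ and $\psi(z+u)+\psi(z-u)\ge2\psi(z)-2\delta$.*

*(c) Let $Q$ be a compact box in the open orthant, and let $\Sigma$ be a compact set containing $D_\psi(z)$ for all $z\in Q$. Then*
$$\int_Q|D_\psi(z)|^2dz\le(C\delta)^d\,|\Sigma|/d! .$$

*Proof.* Let $\xi_0$ be a supergradient of $\psi$ at $z$.

(a) Both $\xi_0$ and $\xi_0+(\delta/z_j)e_j$ belong to $D_\psi(z)$, where $e_j$ is the $j$-th unit vector.

(b) By (a), $z\pm u>0$. The function
$$\gamma(\xi)=\sup_{w\ge0}\{\psi(w)-\psi(z)-\xi^T(w-z)\}$$
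is convex, $\gamma(\xi_0)=0$, and $D_\psi(z)=\{\gamma\le\delta\}$. Let $\xi\in D_\psi(z+u)$. From $\psi(z+u)\le\psi(z)+\xi_0^Tu$ we get $\gamma(\xi)\le\delta+(\xi_0-\xi)^Tu$.

Put $t=\max\{1,\gamma(\xi)/\delta\}$. Then $\xi_0+(\xi-\xi_0)/t\in D_\psi(z)$, so $(\xi_0-\xi)^Tu\le t\delta/2$. Thus $t\le1+t/2$, that is, $t\le2$. It follows that
$$D_\psi(z+u)-\xi_0\subseteq2(D_\psi(z)-\xi_0),\qquad(\xi_0-\xi)^Tu\le\delta .$$
The inclusion gives the first claim. Taking for $\xi$ a supergradient at $z+u$, we get
$$\psi(z+u)\ge\psi(z)+\xi^Tu\ge\psi(z)+\xi_0^Tu-\delta.$$
Adding the same inequality for $-u$ gives the second claim.

(c) The integral equals $2^d$ times the measure of the set of triples $(z,\xi,a)$ with $z\in Q$ and $\xi\pm a\in D_\psi(z)$. For such a triple, $\xi\in D_\psi(z)\subseteq\Sigma$.

Fix $\xi$ and let $S=\{w\in Q:\xi\in D_\psi(w)\}$. This is a superlevel set of $\psi(w)-\xi^Tw$ in $Q$, so it is compact and convex. Suppose $z\in Q$ and $\xi\pm a\in D_\psi(z)$. Then $z\in S$, and for $w\in S$,
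$$\psi(w)\le\psi(z)+(\xi\pm a)^T(w-z)+\delta,\qquad\psi(z)\le\psi(w)+\xi^T(z-w)+\delta .$$
Adding these gives $|a^T(w-z)|\le2\delta$, so $a\in4\delta(S-S)^\circ$. The admissible pairs $(z,a)$ therefore have measure zero if $|S|=0$. Otherwise, by (F1), their measure is at most
$$(4\delta)^d|S-S|\,|(S-S)^\circ|\le(C\delta)^d/d!.$$
It remains to integrate over $\xi\in\Sigma$. □

**Theorem 2.5.** *Let $g_1,\dots,g_k:R^d_+\to R_+$ be increasing, concave and upper semicontinuous, with $g_i(\mathbf 1)>0$. Let $0<\delta\le1/4$. There is a set $\Lambda\subset R^d_+$ with*
$$\#\Lambda\le C^d\binom{k+d-1}{d}^{1/2}\delta^{-d/2}$$
*such that for every $z\in[0,1]^d$ there are $w\in\Lambda$ and $w'\ge0$ satisfying*
$$w\ge\frac z2,\qquad\frac{w+w'}2=z+8\delta\mathbf 1,\qquad\frac{g_i(w)+g_i(w')}2\ge g_i(z)-\delta g_i(\mathbf 1)\quad\forall i.\tag{2.6}$$

*Proof.* Replace $g_i$ by $\min\{1,g_i/g_i(\mathbf 1)\}$. The truncation changes nothing on $[0,1]^d$ and can only lower the values elsewhere. So we may assume $0\le g_i\le1=g_i(\mathbf 1)$.

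*Step 1: regularization.* For integers $l\ge0$ define
$$g_{il}(z)=\max_{t\ge0}\{2^{-l}g_i(z+t\mathbf 1)-t\},\qquad\psi_i=\sum_{l\ge0}g_{il},\qquad\psi_\alpha=\sum_i\frac{\alpha_i}d\psi_i\quad(\alpha\in\mathcal A).$$
Each $g_{il}$ is increasing and concave. Moreover, $0\le g_{il}\le2^{-l}$, and $g_{il}(z+t\mathbf 1)\le g_{il}(z)+t$ for $t\ge0$.

Let $z\ge\delta\mathbf 1$ and $v=\frac12\sqrt\delta\sqrt z$, where the root of a vector is taken coordinatewise. Then $v\le z/2$. A supergradient $\zeta$ of $g_{il}$ at $z-v$ satisfies
$$\zeta\ge0,\qquad\zeta^T\mathbf 1\le1,\qquad\zeta^Tz\le2\zeta^T(z-v)\le2^{1-l}.$$
By the Cauchy–Schwarz inequality, $\zeta^T\sqrt z\le2^{(1-l)/2}$. Summing over $l$ and averaging over $i$ gives $\psi_\alpha(z)-\psi_\alpha(z-v)\le\frac52\sqrt\delta$.

If $\xi\in D_{\psi_\alpha}(z)$, then $\xi^Tv\le\frac52\sqrt\delta+\delta$. Also $\xi\ge0$, because $\psi_\alpha\ge0$ on the whole orthant. Hence
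$$D_{\psi_\alpha}(z)\subseteq\{\xi\ge0:\ \xi^T\sqrt z\le6\},\qquad z\ge\delta\mathbf 1.\tag{2.7}$$

*Step 2: a volume estimate.* Put $\|u\|_z=\max_iN_{\psi_i,z}(u)$, and let $B_z$ be the unit ball of this norm. Its polar is the convex hull of the bodies $\delta^{-1}(D_{\psi_i}(z)-D_{\psi_i}(z))$. We also have $\sum_i(\alpha_i/d)D_{\psi_i}(z)\subseteq D_{\psi_\alpha}(z)$. So (F1), Proposition 2.3 and (F2) give
$$|B_z|^{-2}\le C^d(d!)^2\delta^{-2d}\sum_{\alpha\in\mathcal A}|D_{\psi_\alpha}(z)|^2 .$$

Cover $[2\delta,4]^d$ by the boxes $Q=\prod_j[\mu_j,2\mu_j]$ with $\mu_j\in\{2,1,\frac12,\dots\}$ and $\mu_j\ge\delta$. By (2.7), Lemma 2.4(c) applies on $Q$ with a simplex $\Sigma$ of volume $6^d/(d!\prod_j\sqrt{\mu_j})$. Therefore
$$\int_Q|B_z|^{-2}dz\le C^d\,\#\mathcal A\ \delta^{-d}\prod_j\mu_j^{-1/2}.$$
Apply the Cauchy–Schwarz inequality on each box, using $|Q|=\prod_j\mu_j$. Since $\sum_Q\prod_j\mu_j^{1/4}\le C^d$, we obtain
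$$\int_{[2\delta,4]^d}\frac{dz}{|B_z|}\le C^d(\#\mathcal A)^{1/2}\delta^{-d/2}.\tag{2.8}$$

*Step 3: packing.* Lemma 2.4(b), applied at $z$ and then at $z+u$, shows that
$$\|u\|_z\le\tfrac14\quad\Longrightarrow\quad\tfrac12\|\cdot\|_z\le\|\cdot\|_{z+u}\le2\|\cdot\|_z.\tag{2.9}$$
Consider sets $\Lambda_0\subset[4\delta,2]^d$ for which the balls $p+\frac1{10}B_p$, $p\in\Lambda_0$, are disjoint. These balls lie in $[2\delta,4]^d$ by Lemma 2.4(a). By (2.9), each contributes at least $20^{-d}$ to the integral in (2.8). So $\#\Lambda_0$ obeys the required bound. Choose a maximal $\Lambda_0$ and put $\Lambda=\Lambda_0+4\delta\mathbf 1$.

Let $z\in[0,1]^d$ and $y=z+4\delta\mathbf 1$. By maximality, $y+\frac1{10}B_y$ meets $p+\frac1{10}B_p$ for some $p\in\Lambda_0$. Applying (2.9) twice, through a common point, gives $\|\cdot\|_y\le4\|\cdot\|_p$. Hence $u=p-y$ satisfies $\|u\|_y\le\frac1{10}+\frac4{10}=\frac12$. Put
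$$w=y+u+4\delta\mathbf 1\in\Lambda,\qquad w'=y-u+4\delta\mathbf 1 .$$
Since $|u_j|\le y_j/2$, we have $w'\ge0$, and the first two conditions of (2.6) hold.

*Step 4: return to $g_i$.* Fix $i$. By Lemma 2.4(b), the nonnegative numbers $2g_{il}(y)-g_{il}(y+u)-g_{il}(y-u)$, $l\ge0$, have sum at most $2\delta$. So each of them is at most $2\delta$.

Let $s=(g_i(y)-g_i(z))/(4\delta)$, and let $l\ge0$ be the least integer with $2^l\ge2s$. Then $2^l\le1+4s$. Let $t_1,t_2$ attain the maxima defining $g_{il}(y+u)$ and $g_{il}(y-u)$, and put $\bar t=(t_1+t_2)/2$. Since $g_{il}(y)\ge2^{-l}g_i(y)$,
$$\frac{g_i(y+u+t_1\mathbf 1)+g_i(y-u+t_2\mathbf 1)}2\ge g_i(y)+2^l(\bar t-\delta).\tag{2.10}$$
By concavity, the left side is at most
$$g_i(y+\bar t\,\mathbf 1)\le g_i(y)+s\bar t\le g_i(y)+2^l\bar t/2.$$
Hence $\bar t\le2\delta$, and so $t_1,t_2\le4\delta$. Monotonicity and (2.10) now give
$$\frac{g_i(w)+g_i(w')}2\ge g_i(y)-(1+4s)\delta=g_i(z)-\delta.\qquad\square$$

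**2.4. The Upper Bound.** We distinguish the cases $k\ge m$ and $k<m$.

*Proof of the upper bound in Theorem 2.2.* First let $k\ge m$, so that $d=m-1$. Repeating rows if necessary, we assume that $A$ has exactly $m$ rows. For $x\in X_{WE}$, Lemma 2.1 and (2.2) give $\bar\lambda\in\Delta_m$ with $\Phi(x,A^T\bar\lambda)=1$. We construct two price lists.

Let $J=\lceil m/\varepsilon\rceil$. Rounding $(1-\varepsilon)\bar\lambda$ up to multiples of $1/J$ leaves its sum at most $1$. Thus some $\lambda\in\Delta_m\cap J^{-1}Z^m$ satisfies $\lambda\ge(1-\varepsilon)\bar\lambda$, and then $\Phi(x,A^T\lambda)\ge1-\varepsilon$. This gives a list of size at most $\binom{J+d}d\le(C/\varepsilon)^d$.

For the second list, consider all pairs $(b,j_0)$ such that $mb$ is a positive integer vector in $R^m$, $\mathbf 1^Tb\le2$ and $1\le j_0\le m$. There are at most $m4^m\le C^d$ pairs. For each pair, index the coordinates of $z\in R^d_+$ by $j\ne j_0$ and define
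$$\lambda(z)_{j_0}=b_{j_0},\qquad\lambda(z)_j=b_jz_j\quad(j\ne j_0).$$
Apply Theorem 2.5 to $g_i(z)=f_i^*\big((A^T\lambda(z))^i\big)$ with $\delta=\varepsilon/72$. Put all vectors $A^T\lambda(w)/\mathbf 1^T\lambda(w)$, $w\in\Lambda$, on the list. Since $\binom{k+d-1}d\le(2ek/d)^d$, the total size is at most $(Ck/(d\varepsilon))^{d/2}$.

To check this list, let $x$ and $\bar\lambda$ be as above, and take $b_j=(\lfloor m\bar\lambda_j\rfloor+1)/m$. Let $t\ge1$ be the largest number with $t\bar\lambda\le b$, and let $j_0$ be a coordinate where equality holds. Then $t\bar\lambda=\lambda(z)$ for some $z\in[0,1]^d$.

The homogeneous function $G(\lambda)=\mathbf 1^T\lambda-\Phi(x,A^T\lambda)$ is nonnegative by (2.2), and it vanishes at $\lambda(z)$. For $w,w'$ as in (2.6),
$$\frac{G(\lambda(w))+G(\lambda(w'))}2\le8\delta\,\mathbf 1^Tb+\delta\,\Phi(x,A^Tb)\le18\delta .$$
So $G(\lambda(w))\le36\delta$, while $\mathbf 1^T\lambda(w)\ge t/2\ge1/2$. The corresponding vector $p$ on the list satisfies $\Phi(x,p)\ge1-72\delta=1-\varepsilon$. The shorter of the two lists has size at most $(C\Gamma)^{d/2}$.

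Now let $k<m$, so that $d=k-1$. The theorem of [9] states that for a convex body $Y\subset R^r$ with centroid $0$ and for $0<\varepsilon<1/2$, there is a polytope $Y'$ with at most $C^r\varepsilon^{-(r-1)/2}$ vertices such that $(1-\varepsilon)Y\subseteq Y'\subseteq Y$. Let $r\le k$ be the actual number of criteria, and apply this theorem to the symmetric convex body
$$Y=\{y\in R^r:\ \exists p\in P\text{ with }|y_i|\le f_i^*(p^i)\ \forall i\}.$$
Choose one such $p$ for each vertex of $Y'$. For $x\in X_{WE}$, the linear function $\sum_if_i(x^i)y_i$ has maximum $1$ on $Y$, so it is at least $1-\varepsilon$ at a vertex of $Y'$. The chosen vectors thus form a price list of size at most $(C/\varepsilon)^{d/2}\le(C\Gamma)^{d/2}$. □

**2.5. The Lower Bound.** In the following example, the range of each relative price is divided among $H$ criteria. Each criterion changes its cheapest activity only near its own part of the range.

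**Example 2.6.** Let $k,m\ge2$ and $0<\varepsilon\le1/100$. With the notation (2.3), put
$$H=\max\{1,\lfloor\kappa/100\rfloor\},\qquad L=\lfloor(20H\varepsilon)^{-1/2}\rfloor,\qquad M=HL,\qquad\eta=\frac1{M(L+1)} .$$
Since $H\varepsilon\le1/100$ and $H\ge\kappa/200$, we have
$$L\ge2,\qquad\eta\ge\frac1{2HL^2}\ge10\varepsilon,\qquad M\ge\frac12\sqrt{\frac H{20\varepsilon}}\ge\frac{\sqrt\Gamma}{127}.\tag{2.11}$$
The variables are $x_j$ and $x_{jba}$, where $1\le j\le d$, $1\le b\le H$ and $0\le a\le L+1$. Define
$$\pi_{ba}=(b-1)L+a,\qquad u_a=1-\frac a{L+1}\in[0,1],\qquad v_{ba}=1+\eta\sum_{0\le a'<a}\Big(\pi_{ba'}+\frac12\Big)\in[1,2].$$
Call $(b,a)$ *inner* if $1\le a\le L$. The map $\pi$ is a bijection from the inner pairs onto $\{1,\dots,M\}$. Put
$$V(x)=\frac1d\sum_{j,b,a}v_{ba}x_{jba},\qquad U_j(x)=x_j+\sum_{b,a}u_ax_{jba}.$$
The $d+1\le m$ resource constraints, numbered $0,\dots,d$, are
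$$V(x)\le1,\qquad\tfrac12\big(V(x)+U_j(x)\big)\le1\quad(j=1,\dots,d).$$

The criteria are chosen as follows.

* If $k\ge2d$, they are the $d(H+1)\le k$ linear functions $x_j$ and $\sum_ax_{jba}$.
* If $k<2d$, then $H=1$, and they are the $d+1\le k$ functions $x_1,\dots,x_d$ and $\min_j\sum_ax_{j1a}$.

For $\sigma,\tau\in\{1,\dots,M\}^d$ put
$$\rho(\sigma,\tau)=\frac1d\sum_j|\sigma_j-\tau_j|,\qquad\ell_\sigma(x)=\frac1d\sum_j\sum_{(b,a)\text{ inner}}\big(|\pi_{ba}-\sigma_j|-1\big)_+x_{jba}.$$
For each $\tau$ we define a point $x(\tau)$. For every $j$, set $x_{jba}=s$ at the inner pair with $\pi_{ba}=\tau_j$, and set $x_{jba}=0$ at all other pairs. Choose the common value $s\in[1/2,1]$ so that $V=1$. Then choose $x_j\ge0$ so that $U_j=1$. All resource constraints are tight at $x(\tau)$, and
$$\ell_\sigma(x(\tau))\ge s\,(\rho(\sigma,\tau)-1).\tag{2.12}$$

**Lemma 2.7.** *In Example 2.6, every $x(\tau)$ belongs to $X_{WE}$. Moreover, for every $p\in P$ there is $\sigma\in\{1,\dots,M\}^d$ such that*
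$$x\in X,\quad\Phi(x,p)\ge1-\varepsilon\quad\Longrightarrow\quad\ell_\sigma(x)\le1/5 .$$

*Proof.* By monotonicity, it suffices to consider $p=A^T\lambda$ with $\lambda\in\Delta_{d+1}$. Put
$$\mu=\lambda_0+\frac12\sum_{j\ge1}\lambda_j\ge\frac12,\qquad t_j=\frac{dM\lambda_j}{2\mu}.$$
Then $p_{jba}=(\mu/d)\gamma_{ba}(t_j)$, where $\gamma_{ba}(t)=v_{ba}+u_at/M$. These functions satisfy
$$\gamma_{b,a+1}(t)-\gamma_{ba}(t)=\eta\big(\pi_{ba}+\tfrac12-t\big).\tag{2.13}$$
The conjugate of $x_j$ is $p_j$, that of $\sum_ax_{jba}$ is $\min_ap_{jba}$, and that of $\min_j\sum_ax_{j1a}$ is $\sum_j\min_ap_{j1a}$. So, for both choices of criteria and all $x\in X$,
$$1-\Phi(x,p)\ge p^Tx-\Phi(x,p)\ge\frac\mu d\sum_{j,b,a}\Big(\gamma_{ba}(t_j)-\min_{a'}\gamma_{ba'}(t_j)\Big)x_{jba}.\tag{2.14}$$
Both inequalities are equalities at $x(\tau)$.

The values $t_j=\tau_j$ are attained by taking
$$\mu=\Big(1+\sum_j\frac{\tau_j}{dM}\Big)^{-1},\qquad\lambda_0=2\mu-1,\qquad\lambda_j=\frac{2\mu\tau_j}{dM}.$$
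For this $\lambda$, (2.13) shows that the right side of (2.14) vanishes at $x(\tau)$. Hence $x(\tau)\in X_{WE}$ by Lemma 2.1.

For a general $\lambda$, let $\sigma_j$ be a point of $\{1,\dots,M\}$ nearest to $t_j$. For an inner pair, comparison with $a-1$ and $a+1$ in (2.13) gives
$$\gamma_{ba}(t_j)-\min_{a'}\gamma_{ba'}(t_j)\ge\eta\big(|\pi_{ba}-t_j|-\tfrac12\big)_+\ge\eta\big(|\pi_{ba}-\sigma_j|-1\big)_+ .$$
By (2.14) and (2.11), $1-\Phi(x,p)\ge\eta\,\ell_\sigma(x)/2\ge5\varepsilon\,\ell_\sigma(x)$. □

Fix a maximal set $T\subseteq\{1,\dots,M\}^d$ whose distinct points have $\rho$-distance at least $9$. A $\rho$-ball of radius $9$ about an integer point contains at most $2^d\binom{10d}d\le55^d$ integer points. So
$$\#T\ge(M/55)^d\ge\big(\sqrt\Gamma/7000\big)^d.\tag{2.15}$$

*Proof of the lower bound in Theorem 2.2.* If $\varepsilon>1/100$, then $\Gamma\le10^4$ and the bound follows from $N\ge1$. Otherwise use Example 2.6. Given $p\in P$, take $\sigma$ from Lemma 2.7. If $\Phi(x(\tau),p)\ge1-\varepsilon$, then $\rho(\sigma,\tau)<2$ by (2.12). This holds for at most one $\tau\in T$. Every $\varepsilon$-price list therefore has at least $\#T$ elements. □

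## 3. Optimization over the Weakly Pareto Efficient Set

Let $q$ be a continuous concave function on $R^n_+$ that is positive at positive vectors. Consider
$$q^*=\max\{q(x):\ x\in X_{WE}\}.\tag{3.1}$$
The monotonic reformulation of [14] maximizes $\theta_0$ over $P$, where
$$\theta_\varepsilon(p)=\max\{q(x):\ x\in X,\ \Phi(x,p)\ge1-\varepsilon\},\qquad\max\emptyset=0.$$
We compare it with all methods of the following kind.

A *method* knows $A$, $f_1,\dots,f_k$ and $\varepsilon$, and may compute with them at no cost. It learns $q$ only through calls. In a *call*, it submits any nonempty compact convex set $S\subseteq X$. It receives a maximizer of $q$ on $S$, the maximum value, and a supergradient of $q$ at that maximizer if one exists. The method may be adaptive and randomized, and its guarantee must hold whichever valid answers it receives.

Calls include evaluations of $q$ and $\theta_\varepsilon$, as well as maximizations of $q$ over convex relaxations in a branch-and-bound scheme. Only calls are counted. In particular, we make no claim about the time needed to construct a price list.

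**Theorem 3.1.** *Let $k,m\ge2$ and $0<\varepsilon<1/2$. For every problem (2.1) with at most $k$ criteria and at most $m$ resource constraints, there are at most $(C\Gamma)^{d/2}$ vectors $p\in P$, independent of $q$, such that evaluating $\theta_\varepsilon$ at them yields an $\varepsilon$-efficient point $x$ with $q(x)\ge q^*$.*

*Proof.* Take the price list $\Pi$ of Theorem 2.2. The compact convex sets $\{x\in X:\Phi(x,p)\ge1-\varepsilon\}$, $p\in\Pi$, cover $X_{WE}$. By Lemma 2.1 they contain only $\varepsilon$-efficient points. Maximize $q$ over each nonempty one and return the best point. □

No method does substantially better, even if it may lose half of the optimal value. To prove this we return to Example 2.6. Put
$$r(x)=\min_j\sum_{(b,a)\text{ inner}}x_{jba},\qquad W(\tau)=\{\sigma:\ \rho(\sigma,\tau)<2\},$$
$$q_0=\min\Big\{r,\ \min_\sigma\ell_\sigma\Big\},\qquad q_\tau=\min\Big\{r,\ \min_{\sigma\notin W(\tau)}\ell_\sigma\Big\}\quad(\tau\in T).$$
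Here $\sigma$ ranges over $\{1,\dots,M\}^d$, and an empty minimum is $+\infty$. These objectives are polyhedral, increasing, concave, homogeneous and positive at positive vectors. Clearly $q_\tau\ge q_0$. Lemmas 2.1 and 2.7 and (2.12) give
$$q_0(x)\le\tfrac15\ \text{ for all $\varepsilon$-efficient }x,\qquad\max_{X_{WE}}q_\tau\ge q_\tau(x(\tau))\ge\tfrac12.\tag{3.2}$$

The next lemma uses a midpoint argument in the spirit of the hiding sets of Kaibel and Weltge [8].

**Lemma 3.2.** *For every nonempty compact convex set $S\subseteq X$, at most one $\tau\in T$ satisfies $\max_Sq_\tau>\max_Sq_0$.*

*Proof.* The triangle inequality gives
$$(|\pi-\sigma_j|-1)_++(|\pi-\sigma'_j|-1)_+\ge(|\sigma_j-\sigma'_j|-2)_+$$
for every number $\pi$. Hence
$$\ell_\sigma(x)+\ell_{\sigma'}(x)\ge(\rho(\sigma,\sigma')-2)\,r(x),\qquad x\ge0.\tag{3.3}$$

Let $\omega=\max_Sq_0$. Suppose that $q_\tau(x)>\omega$ and $q_{\tau'}(x')>\omega$, where $x,x'\in S$ and $\tau\ne\tau'$. Put $\bar x=(x+x')/2\in S$.

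Since $q_0(x')\le\omega$, some $\sigma'\in W(\tau')$ has $\ell_{\sigma'}(x')\le\omega$. Every $\sigma\in W(\tau)$ satisfies $\rho(\sigma,\sigma')\ge5$, so (3.3) gives
$$\ell_\sigma(x')\ge3r(x')-\omega>2\omega.$$
As $\ell_\sigma(x)\ge0$, we get $\ell_\sigma(\bar x)>\omega$. By symmetry, the same holds for $\sigma\in W(\tau')$.

The remaining $\ell_\sigma$ and the concave function $r$ exceed $\omega$ at both $x$ and $x'$, hence also at $\bar x$. Thus $q_0(\bar x)>\omega$, a contradiction. □

**Theorem 3.3.** *Let $k,m\ge2$ and $0<\varepsilon\le1/100$. There is a problem (2.1) with at most $m$ resource constraints and at most $k$ polyhedral criteria, all linear if $k\ge2d$, that has the following property. Suppose that a method makes at most $t$ calls and, for every polyhedral increasing concave homogeneous objective $q\not\equiv0$, returns with probability at least $2/3$ an $\varepsilon$-efficient point $x$ with $q(x)\ge q^*/2$. Then*
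$$t\ge\frac13\Big(\frac{\sqrt\Gamma}{7000}\Big)^d-\frac12 .$$

*Proof.* We use Example 2.6 and a resisting oracle (cf. [10]). For each $S$, fix an answer for $q_0$ whose supergradient is the gradient of one active linear piece. This piece is either some $\ell_\sigma$ or one of the sums defining $r$. For $q_\tau$, give the same answer whenever it is valid, and any fixed valid answer otherwise.

The answer for $q_0$ is valid for all but at most two $\tau\in T$. Indeed, by Lemma 3.2 the maximum value changes for at most one $\tau$. If it does not change, the same point is a maximizer, because $q_\tau\ge q_0$. The chosen piece then gives a supergradient of $q_\tau$, unless it is an $\ell_\sigma$ with $\sigma\in W(\tau)$. The sets $W(\tau)$ are disjoint, so this excludes at most one more $\tau$.

Fix the random choices of the method and run it on $q_0$, obtaining an output $x$. Its calls exclude at most $2t$ elements of $T$. For every other $\tau$, the run on $q_\tau$ is identical and also returns $x$. If such a run is successful, (3.2) gives $q_\tau(x)\ge1/4>q_0(x)$. By Lemma 3.2 with $S=\{x\}$, this happens for at most one $\tau$.

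So the method succeeds on at most $2t+1$ of the objectives $q_\tau$. Averaging over the random choices gives $2t+1\ge\frac23\#T$, and (2.15) completes the proof. □

Theorems 3.1 and 3.3 show how far the reduction of [14] can be improved in this model. With well chosen dual vectors, its worst-case number of convex subproblems is optimal up to an absolute constant in the base. For $k\ge m/\varepsilon$, a uniform grid of resource prices is already optimal in this sense, even for linear criteria. For $m\le k\le m/\varepsilon$, the best possible saving over that grid is a factor $\big(\Theta(1)\,m/(k\varepsilon)\big)^{(m-1)/2}$.
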